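# SMOOTHING QUANTILE REGRESSION WITH A FIXED STEP SIZE: THE ELASTIC NET ITERATION IS ALMOST ALWAYS PERIODIC

Claude

*Autonomous unpublished manuscript*

**Abstract:** The majorize-minimize method for smoothing quantile regression with elastic net penalty (SQEN-MM) has a step size that vanishes with the smoothing parameter $\delta$. We ask what the iteration does when $\delta$ tends to zero and the step size does not. For every design and starting point, the iterates of the limiting method, over all response vectors together, lie in a set of box dimension zero. Under noise with bounded densities, finitely many cycles almost surely attract every starting point. With probability $1-O(\delta^{1-\alpha})$, for any $\alpha>0$, the smoothing never changes a single iterate. We then show that periodicity needs nothing but contraction. Any system that switches among finitely many contractions of a compact metric space, by comparing Lipschitz functions with thresholds, is asymptotically periodic once the thresholds avoid a set of packing dimension zero. This removes the injectivity and geometric assumptions of earlier multidimensional theorems. In contrast, a moderate amount of smoothing can make the iteration chaotic.

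**Key words:** *smoothing quantile, elastic net penalty, majorize-minimize algorithm, constant step size, piecewise contraction, entropy*

**Mathematics Subject Classification:** *62J07, 90C25, 37N40, 37B10, 37C45*

## 1 Introduction

Quantile regression [9] tolerates heavy-tailed noise, and the elastic net [19] selects variables among correlated predictors. Their combination has a nonsmooth loss, which is often replaced by a Huber function with a parameter $\delta$, see [1, 4, 18]. Chen, Kong and Xu [4] proposed the SQEN-MM algorithm for the smoothed problem and proved its global convergence. Tang, Gu and Wang [16] recover exact kernel quantile regression by decreasing the smoothing parameter. In both methods the step shrinks with that parameter.

Thus [4] contains two conflicting recommendations: $\delta$ should be small to approximate quantile regression, and the step should not be small if the computation is to be fast. However, the SQEN-MM update still makes sense when the two are separated. *What does it compute when $\delta\to0$ and the step size is held fixed?* The limit is a proximal subgradient method with constant step. The usual analysis of such methods, see [12], brings the iterates into a neighborhood of the minimizer but does not describe their motion there.

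Because of the ridge term, the limit is also a piecewise contraction, and such maps are expected to be periodic for typical parameters. On an interval, Nogueira, Pires and Rosales [13, 14] proved this for almost all parameters. Gaivão [5] obtained an exceptional set of Hausdorff dimension zero for piecewise affine interval maps. In higher dimension, Bruin and Deane [2] treated planar piecewise similarities, and Jain and Liverani [8] proved topological genericity for piecewise injective maps. The closest work known to us is that of Gaivão and Pires [6]. They give criteria for families of locally bi-Lipschitz maps and verify them for piecewise affine maps on generic polyhedral partitions. This is the setting of a pure ridge penalty. Soft thresholding, however, selects variables by collapsing intervals to a point, so it is not injective. A further difficulty is that piecewise contractions can have positive entropy [10].

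We answer the question in two stages. For the elastic net, we prove almost sure periodicity, and we bound the probability that smoothing ever affects the run, with the optimal exponent of $\delta$. This part adapts a counting argument of Buzzi [3] and passes from counting to dimension as in [5, 14]. We then prove periodicity for arbitrary contractions and Lipschitz switching functions, where no geometric count is available. The new step uses a universal measure from coding theory [15] to show that typical thresholds force zero entropy.

Section 2 introduces the iteration and a criterion for periodicity. Section 3 treats random responses. Section 4 proves the general theorem and treats fixed data with a typical step size. Section 5 gives three examples, and Section 6 concludes.

## 2 SQEN-MM with a Fixed Step Size

Let $y=X\beta^*+\varepsilon$, where $X$ is any fixed $n\times p$ matrix with rows $x_i^{\mathrm T}$ and columns $X_j$. Fix $\tau\in(0,1)$, $\lambda_1\ge0$ and $\lambda_2>0$, and put $\mu=2n\lambda_2$. The unsmoothed estimator is

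$$\widehat\beta=\operatorname*{argmin}_{\beta}\ \sum_{i=1}^n\rho_\tau(y_i-x_i^{\mathrm T}\beta)+n\lambda_1\|\beta\|_1+n\lambda_2\|\beta\|_2^2,\tag{2.1}$$

where $\rho_\tau(t)=t\psi_0(t)$ and $\psi_0(t)=\tau-\mathbf 1(t\le0)$. For $\delta>0$, the quantile Huber function has derivative

$$\psi_\delta(t)=\min\{\tau,\max\{\tau-1,t/\delta\}\},$$

which equals $\psi_0(t)$ when $|t|\ge\delta$. For a step size $\eta>0$, consider

$$\beta^{k+1}=q\,\mathcal S\big(\beta^k+\eta X^{\mathrm T}\psi_\delta(y-X\beta^k)\big),\qquad q=\frac1{1+\mu\eta}.\tag{2.2}$$

Here $\mathcal S(t)=\operatorname{sign}(t)\max\{|t|-n\lambda_1\eta,0\}$, and scalar functions act componentwise. SQEN-MM is the case $\eta=1/(\|X\|_2^2/\delta+\xi)$ with $\xi>0$. We leave $\eta$ free, and we call the case $\delta=0$ the *unsmoothed iteration*.

Let $A=\{\tau-1,\tau\}^n$. A *switching system* consists of a compact metric space $K$, maps $T_a:K\to K$ ($a\in A$) with Lipschitz constant at most $q\in(0,1)$, and Lipschitz functions $g_1,\dots,g_n:K\to\mathbb R$. Its *runs* at $y\in\mathbb R^n$ are the sequences in $K$ satisfying

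$$z^{k+1}=T_{a^k}(z^k),\qquad a^k_i=\psi_0\big(y_i-g_i(z^k)\big).\tag{2.3}$$

A *cycle* is a periodic run. For a word $w=(a^0,\dots,a^{L-1})$, write $T_w=T_{a^{L-1}}\circ\dots\circ T_{a^0}$. Fix $c>0$ with $c\ge\operatorname{Lip}(g_i)\operatorname{diam}K$ for all $i$. Then $g_i$ varies by at most $cq^L$ on $T_w(K)$.

The unsmoothed iteration is such a system, with

$$T_a(\beta)=q\,\mathcal S(\beta+\eta X^{\mathrm T}a),\qquad g_i(\beta)=x_i^{\mathrm T}\beta,\qquad K=[-R,R]^p$$

and the maximum norm. Here $R$ is any number larger than $R_0=\max_a\|X^{\mathrm T}a\|_\infty/\mu$. Indeed, $\|T_a\beta\|_\infty-R_0\le q(\|\beta\|_\infty-R_0)$, so $K$ is invariant and every sequence of iterates in $\mathbb R^p$ enters it.

We call a system *locked at $y$* if there are $L$ and $\gamma>0$ such that every run satisfies $|y_i-g_i(z^k)|\ge\gamma$ for all $i$ and all $k\ge L$. It is well known that staying away from the discontinuities gives periodicity, see [2, 8]. We need the following form of this fact.

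**Proposition 2.1.**

1. *Suppose that a run contains at most $W$ different words of length $L$, and that $|y_i-g_i(z^k)|>cq^L$ for all $i$ and $k\ge L$. Then there are $k_0\ge0$ and $P\ge1$ with $k_0+P\le W$ such that $a^{k+P}=a^k$ for $k\ge k_0$. The run converges at rate $O(q^k)$ to a cycle on which $g_i\ne y_i$ for all $i$.*
2. *A locked system has finitely many cycles, and every run converges to one of them in this way.*
3. *If the unsmoothed iteration is locked, then $\operatorname{sign}(\beta^k)$, and hence the selected model, is eventually periodic.*

*Proof.* (1) Two of the words of length $L$ beginning at times $0,\dots,W$ coincide, say those at $k_0$ and $k_0+P$. The values of $g_i$ at times $k_0+L$ and $k_0+P+L$ then differ by at most $cq^L$, so the next symbols also coincide. Induction gives periodicity of the symbols.

The composition of the maps over one period is a $q^P$-contraction, so the run converges at rate $O(q^k)$ to a periodic sequence. Its points satisfy $|y_i-g_i|\ge cq^L$, so they produce the same symbols and form a cycle.

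(2) Increase $L$ until $cq^L<\gamma$, and apply (1) with $W=|A|^L$. Every cycle passes through the fixed point of some $T_w$ with $1\le|w|\le W$, and there are finitely many such points.

(3) Let $w$ be one period of the symbols. The map $T_w$ acts on each coordinate separately and is nondecreasing. For $k\ge k_0$, the sequence $(\beta_j^{k+lP})_{l\ge0}$ is therefore monotone, and its sign is eventually constant. □

## 3 Statistical Property

In this section we fix $X,\tau,\lambda_1,\lambda_2,\eta$ and a starting point $\beta^0$, and we take $R\ge\|\beta^0\|_\infty$. Constants may depend on all of these.

Recall that a set has *box dimension zero* if, for every $\alpha>0$, it can be covered by $O(r^{-\alpha})$ sets of diameter at most $r$ as $r\to0$. It has *packing dimension zero* if, for every $\alpha>0$, it is a countable union of sets that admit such covers. Either property implies Hausdorff dimension zero.

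**Condition 3.1.** Each $\varepsilon_i$ has a bounded density.

No independence or moments are required. The first theorem is deterministic, and the second gives its consequences under Condition 3.1.

**Theorem 3.1.** *There is a compact set $\Lambda\subset\mathbb R^p$ of box dimension zero which contains every unsmoothed iterate from $\beta^0$, for every $y\in\mathbb R^n$, and which has the following property. Put*

$$N=\{x_i^{\mathrm T}\beta:\beta\in\Lambda,\ 1\le i\le n\},\qquad\gamma(y)=\min_i\operatorname{dist}(y_i,N).$$

*If $\gamma(y)>0$, then*

1. *the unsmoothed iteration is locked at $y$;*
2. *whenever $\delta\ge0$ and $\|y'-y\|_\infty+\delta<\gamma(y)$, the sequence (2.2) from $\beta^0$ with response $y'$ and parameter $\delta$ is identical to the unsmoothed run from $\beta^0$ with response $y$.*

**Theorem 3.2.** *Under Condition 3.1, the unsmoothed iteration almost surely has finitely many cycles, and they attract every point of $\mathbb R^p$. Moreover, for the run from $\beta^0$:*

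1. *for every $\alpha>0$ there is $C_\alpha$ such that, for $0<\delta\le1$,*
$$\Pr(\text{the smoothed and unsmoothed iterates differ for some }k)\le C_\alpha\delta^{1-\alpha};$$
2. *the eventual period of the residual signs, and the time at which it sets in, have finite moments of all orders;*
3. *the whole unsmoothed run has a discrete distribution.*

The exponent in (1) cannot exceed one. For $n=p=X=1$, $\lambda_1=0$ and normal noise, the first iterates already differ with probability of order $\delta$.

Both theorems rest on the following lemma. Let $\mathcal W_L$ be the set of words $(a^0,\dots,a^{L-1})$ produced by the unsmoothed iteration, as the response ranges over $\mathbb R^n$ and the starting point ranges over $K$.

**Lemma 3.3.** *We have $\log|\mathcal W_L|=o(L)$.*

*Proof.* Truncating each $y_i$ at a level larger than $\max_{\beta\in K}|x_i^{\mathrm T}\beta|$ changes no symbol. So we may restrict $y$ to a compact cube $Y$.

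Fix $m$ and a point $(\bar y,\bar\beta)\in Y\times K$, and write $u=y-\bar y$ and $v=\beta-\bar\beta$. The first $m$ symbols from $(y,\beta)$ are determined by which of the finitely many functions

$$h_{w,i}(y,\beta)=y_i-x_i^{\mathrm T}T_w(\beta),\qquad w\in A^k,\quad 0\le k<m,\quad 1\le i\le n,$$

are nonpositive. Each coordinate of $T_w$ is a continuous piecewise linear function of one variable, with slopes in $\{0,q^k\}$. Hence, on a small neighborhood $U$ of $(\bar y,\bar\beta)$, each $h_{w,i}$ either has constant nonzero sign or equals

$$u_i-q^kx_i^{\mathrm T}Dv.\tag{3.1}$$

Here $D$ is a diagonal matrix of zeros and ones, determined by $w$ and by the set $\{j:v_j\ge0\}$.

For fixed $i$ and $D$, the expression (3.1) is monotone in $k$. The set of $k<m$ for which it is nonpositive therefore has at most $2m$ possible values. There are $n2^p$ pairs $(i,D)$ and $2^p$ sets $\{j:v_j\ge0\}$. So $U$ produces at most

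$$\Pi(m)=2^p(2m)^{n2^p}$$

words of length $m$.

By compactness, there is $r_m>0$ such that every subset of $Y\times K$ of diameter at most $r_m$ lies in one such neighborhood. Split such a subset according to its first $m$ symbols $w$. Each part is sent by $(y,\beta)\mapsto(y,T_w\beta)$ to another subset of diameter at most $r_m$, so the argument can be repeated. Covering $Y\times K$ by $C_m$ such subsets gives $|\mathcal W_{lm}|\le C_m\Pi(m)^l$.

Since $|\mathcal W_L|$ is nondecreasing,

$$\limsup_{L\to\infty}\frac{\log|\mathcal W_L|}L\le\frac{\log\Pi(m)}m,$$

and the right side tends to zero as $m\to\infty$. □

*Proof of Theorem 3.1.* Define the compact sets

$$\Lambda_L=\bigcup_{w\in\mathcal W_L}T_w(K)\ \cup\ \{T_w\beta^0:w\in\mathcal W_k,\ k<L\},\qquad\Lambda=\bigcap_L\Lambda_L.$$

Deleting the first symbol of a word in $\mathcal W_{L+1}$ gives a word in $\mathcal W_L$, so the sets $\Lambda_L$ decrease. Every run lies in $\Lambda_L$ from time $L$ on, and every run from $\beta^0$ lies entirely in $\Lambda$. The set $\Lambda_L$ is a union of at most $(L+1)|\mathcal W_L|$ sets of diameter at most $2Rq^L$. By Lemma 3.3, $\Lambda$ has box dimension zero, and so does $N$.

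Let $\gamma(y)>0$. By compactness, for some $L$ we have $|y_i-x_i^{\mathrm T}\beta|\ge\gamma(y)/2$ for all $i$ and all $\beta\in\Lambda_L$. This proves (1).

Along the unsmoothed run from $\beta^0$, every residual has modulus at least $\gamma(y)$. Replacing $y$ by $y'$ preserves its sign and leaves its modulus above $\delta$. Thus $\psi_\delta(y'-X\beta^k)=\psi_0(y-X\beta^k)$, and (2) follows by induction. □

*Proof of Theorem 3.2.* The $\delta$-neighborhood of $N$ has Lebesgue measure $O(\delta^{1-\alpha})$. A union bound over $i$ gives

$$\Pr(\gamma(y)\le\delta)\le C_\alpha\delta^{1-\alpha}.\tag{3.2}$$

Together with Theorem 3.1 and Proposition 2.1, this proves the first assertion and (1).

Let $k_0$ and $P$ be minimal. Proposition 2.1(1) and (3.2) give

$$\Pr(k_0+P>|\mathcal W_L|)\le\Pr(\gamma(y)\le cq^L)=O(q^{L/2}).$$

Since $|\mathcal W_L|=e^{o(L)}$, the tail of $k_0+P$ decays faster than every power. This proves (2).

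Finally, $(\mathbb R\setminus N)^n$ has probability one and is a countable union of open boxes. By Theorem 3.1(2), the run is constant on each box. This proves (3). □

It remains to locate the cycles. The next bound is the standard constant-step estimate, summed around a cycle so that only the observations which change sign contribute.

**Proposition 3.4.** *Let $b^0,\dots,b^{P-1}$ be a cycle of the unsmoothed iteration, along which $m$ coordinates of $a^k$ are nonconstant. Then*

$$\frac1P\sum_{k=0}^{P-1}\|b^k-\widehat\beta\|_2^2\le\frac{\eta\,m\,\|X\|_2^2}{16n\lambda_2}.$$

*Proof.* Put $e_k=b^k-\widehat\beta$ and $d_k=b^{k+1}-b^k$. The penalty is $\mu$-strongly convex. By (2.2), it has the subgradient $X^{\mathrm T}a^k-d_k/\eta$ at $b^{k+1}$. By (2.1), it has a subgradient $X^{\mathrm T}\widehat a$ at $\widehat\beta$, where $\widehat a_i\in\partial\rho_\tau(y_i-x_i^{\mathrm T}\widehat\beta)$. Convexity of $\rho_\tau$ gives $\langle a^k-\widehat a,Xe_k\rangle\le0$. Hence

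$$\mu\|e_{k+1}\|_2^2\le\langle X^{\mathrm T}(a^k-\widehat a),d_k\rangle-\langle d_k,e_{k+1}\rangle/\eta.$$

Around the cycle, $\sum\langle d_k,e_{k+1}\rangle=\frac12\sum\|d_k\|_2^2$. Also $\sum d_k=0$, so $\widehat a$ may be replaced in the sum by the mean $\bar a$ of the $a^k$. Maximizing over each $d_k$ yields

$$\mu\sum\|e_k\|_2^2\le\frac\eta2\sum\|X^{\mathrm T}(a^k-\bar a)\|_2^2\le\frac{\eta Pm\|X\|_2^2}{8}.\qquad\square$$

In particular, a cycle of period one equals $\widehat\beta$. Cycles of a locked system have no zero residual. So, almost surely, if $\widehat\beta$ interpolates even one observation, then every cycle has period at least two and no unsmoothed run converges.

## 4 General Penalties and Typical Step Sizes

Lemma 3.3 used the explicit form of soft thresholding. The next theorem uses no structure of the maps or of the space.

**Theorem 4.1.** *For every switching system there is a set $N\subset\mathbb R$ of packing dimension zero such that the system is locked at every $y$ with $y_1,\dots,y_n\notin N$. For these $y$, finitely many cycles attract all runs.*

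For example, replace $n\lambda_1\|\beta\|_1$ in (2.1) by any closed proper convex penalty, such as a group lasso, a nuclear norm or the indicator of a closed convex set. With the ridge term, its proximal map is a $q$-contraction in the Euclidean norm, and a large ball is invariant and absorbing. So the corresponding unsmoothed iteration is almost surely locked under Condition 3.1. The theorem also covers sign descent with weight decay, $z\mapsto qz+\eta\operatorname{sign}(y-\nabla f(z))$, for any $f$ with locally Lipschitz gradient, taking $\operatorname{sign}(0)=-1$.

Responses are often discrete, so it is also useful to fix the data and vary the step.

**Theorem 4.2.** *Fix $X,\tau,\lambda_1$ and a vector $y$ with no zero entry. For all but finitely many $\lambda_2>0$, the unsmoothed iteration is locked at $y$ for every $\eta$ outside a set of packing dimension zero.*

The proofs need some notation and two lemmas. Let $B$ be a finite alphabet, $\Omega=B^{\mathbb N}$, and $\sigma(\omega_1,\omega_2,\dots)=(\omega_2,\omega_3,\dots)$. For a $\sigma$-invariant probability measure $\nu$, let $H_L$ be the Shannon entropy of $(\omega_1,\dots,\omega_L)$. We use two classical facts, see [17, Chapters 4, 7 and 8]. First, the entropy of $\nu$ satisfies

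$$h(\nu)=\lim_L H_L/L=\inf_L H_L/L=H(\omega_1\mid\omega_2,\omega_3,\dots).\tag{4.1}$$

Second, the variational principle [7] applies to every nonempty closed $\Sigma\subset\Omega$ with $\sigma\Sigma\subset\Sigma$. It says that the exponential growth rate of the number of length-$L$ prefixes in $\Sigma$ is the supremum of $h(\nu)$ over invariant measures on $\Sigma$.

For each $m$ and each strictly positive rational probability vector $u$ on $B^m$, consider the measure on $\Omega$ under which successive blocks of length $m$ are independent with law $u$. Let $Q$ be a mixture of these countably many measures, with positive weights. For $C\subset\Omega$, let $C[L]$ be the set of sequences that agree with some member of $C$ in the first $L$ places. We call $C$ *heavy* if

$$\log Q(C[L])=o(L).$$

**Lemma 4.3.** *A closed set $C\subset\Omega$ is heavy in each of the following cases:*

1. *$\nu(C)>0$ for some invariant probability measure $\nu$;*
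2. *$C$ contains a sequence that has only $e^{o(m)}$ different blocks of length $m$.*

*Proof.* Fix $\alpha>0$. Since $Q(C[L])$ is nonincreasing in $L$, it suffices to bound it along the multiples $L=lm$ of a suitable $m$.

(1) Choose $m$ with $(H_m+1)/m\le h(\nu)+\alpha$. Choose $u$ to be at least $e^{-1}$ times the law of $(\omega_1,\dots,\omega_m)$ under $\nu$. Let $\Delta_L$ be the relative entropy of the first $L$ symbols under $\nu$ with respect to $Q$. By invariance and (4.1),

$$\Delta_L\le l(H_m+1)-H_L+O(1)\le\alpha L+O(1),$$

where $O(1)$ accounts for the weight of $u$ in the mixture. The log-sum inequality, applied to $C[L]$ and its complement, gives

$$\Delta_L\ge\nu(C)\log\frac1{Q(C[L])}-\log2.$$

Since $\alpha$ is arbitrary, $C$ is heavy.

(2) Let the sequence have $W_m$ blocks of length $m$. Choose $m$ with $\log(2W_m)\le\alpha m$, and choose $u\ge1/(2W_m)$ on these blocks. Then $\log Q(C[L])\ge-\alpha L-O(1)$. □

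The measure $Q$ does not depend on $\nu$ or on $C$. This lets us compare the heavy sets belonging to different parameter values.

**Lemma 4.4.** *Let $C_t\subset\Omega$ be given for $t\in I\subset\mathbb R$. Suppose that there are constants $d,b>0$ and $\theta\in(0,1)$ with the following property. For all large $L$ and every $w\in B^L$, the set of $t$ for which some member of $C_t$ begins with $w$ is covered by $d$ intervals of length $b\theta^L$. Then $\{t:C_t\text{ is heavy}\}$ has packing dimension zero.*

*Proof.* Divide $\mathbb R$ into half-open cells of length $b\theta^L$. Associate $w\in B^L$ with a cell if $w$ begins a member of $C_t$ for some $t$ in that cell. Each word is associated with at most $2d$ cells, and the words have total $Q$-mass one. Hence at most $2de^{\alpha L}$ cells contain a point $t$ with $Q(C_t[L])\ge e^{-\alpha L}$.

The set of $t$ that satisfy this inequality for all $L\ge L_0$ therefore has upper box dimension at most $\alpha/\log(1/\theta)$. The union of these sets over $L_0$ contains every $t$ for which $C_t$ is heavy, and $\alpha$ is arbitrary. □

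*Proof of Theorem 4.1.* Take $B=A$, and read $\omega\in\Omega$ as a history whose most recent symbol is $\omega_1$. Let $\pi(\omega)$ be the single point of $\bigcap_LT_{\omega_1}\circ\dots\circ T_{\omega_L}(K)$. Put

$$G_i=g_i\circ\pi,\qquad C_{i,t}=\{\omega:G_i(\omega)=t\}.$$

The first $L$ symbols determine $G_i$ to within $cq^L$. So the sets $C_{i,t}$ are closed, and Lemma 4.4 shows that

$$N=\{t:C_{i,t}\text{ is heavy for some }i\}$$

has packing dimension zero.

Suppose that no $y_i$ lies in $N$, but that the system is not locked at $y$. Let $\Sigma$ consist of those $\omega$ for which every word $(\omega_L,\dots,\omega_1)$ is produced by some run at $y$. This set is closed, and $\sigma\Sigma\subset\Sigma$.

Since the system is not locked, there are an index $i_0$, a sequence of runs and times tending to infinity at which $g_{i_0}$ tends to $y_{i_0}$. A subsequence of the corresponding histories converges symbol by symbol. Its limit satisfies

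$$\omega^*\in\Sigma\cap C_{i_0,y_{i_0}}.\tag{4.2}$$

Let $\nu$ be any invariant probability measure on $\Sigma$. By Lemma 4.3(1), $\nu(C_{i,y_i})=0$ for every $i$. Thus $G_i(\sigma\omega)\ne y_i$ for all $i$ and $\nu$-almost all $\omega$. A run producing $(\omega_{L+1},\dots,\omega_1)$ reads the symbol $\omega_1$ at a point where $g_i$ is within $cq^L$ of $G_i(\sigma\omega)$. Letting $L\to\infty$ gives

$$(\omega_1)_i=\psi_0\big(y_i-G_i(\sigma\omega)\big)\qquad\nu\text{-almost surely}.$$

So $\omega_1$ is a function of $\sigma\omega$, and $h(\nu)=0$ by (4.1).

By the variational principle, $\Sigma$ has $e^{o(m)}$ prefixes of length $m$. These include all blocks of $\omega^*$ of length $m$. By (4.2) and Lemma 4.3(2), the set $C_{i_0,y_{i_0}}$ is heavy. This contradicts $y_{i_0}\notin N$. □

*Proof of Theorem 4.2.* Enlarge the symbol at time $k$ to $(a^k,s^k)$, where $s^k=\operatorname{sign}(\beta^{k+1})$. The alphabet is now $B=A\times\{-1,0,1\}^p$. Since $q\eta=(1-q)/\mu$,

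$$\mu\beta_j^{k+1}=|s_j^k|\left\{q\mu\beta_j^k+(1-q)(X_j^{\mathrm T}a^k-n\lambda_1s_j^k)\right\}.\tag{4.3}$$

Fix $i$. For a history with symbols $\omega_l=(a_l,s_l)$, put $J_l=\{j:s_{1,j}\cdots s_{l,j}\ne0\}$ and

$$F_\omega(z)=\sum_{l\ge1}c_lz^{l-1},\qquad c_l=\sum_{j\in J_l}x_{ij}(X_j^{\mathrm T}a_l-n\lambda_1s_{l,j})-\mu y_i.$$

The sum over $J_l$ takes finitely many values, which do not depend on $\lambda_2$ or $\eta$. After excluding finitely many $\lambda_2$, we have $0<c_-\le|c_l|\le c_+$ for all $i$, $l$ and $\omega$.

If the last $L$ symbols before an iterate $\beta$ are $\omega_L,\dots,\omega_1$, then (4.3) gives

$$\mu(x_i^{\mathrm T}\beta-y_i)=(1-q)F_\omega(q)+O(q^L),$$

uniformly over runs in $K$. Suppose that the iteration is not locked. As in (4.2), some limiting history $\omega^*$ then satisfies $F_{\omega^*}(q)=0$ for some $i$.

Given a word in $\mathcal W_m$, the $m$ successive signs of coordinate $j$ are nondecreasing functions of its initial value. They therefore form at most $2m+1$ patterns. By Lemma 3.3, $\omega^*$ has at most $|\mathcal W_m|(2m+1)^p=e^{o(m)}$ blocks of length $m$. Hence $C_q=\{\omega:F_\omega(q)=0\}$ is heavy.

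It remains to verify the hypothesis of Lemma 4.4 on $I=(0,r]$, for each $r<1$. Choose $r<r_1<r_2<1$. The functions $F_\omega$ are uniformly bounded on $|z|\le r_2$, and $|F_\omega(0)|\ge c_-$. By Jensen's formula, each has at most $d$ zeros $z_j$ in $|z|\le r_1$, counted with multiplicity, where $d\ge1$ does not depend on $\omega$.

Write $F_\omega(z)=U(z)\prod_j(z-z_j)$. The maximum principle gives a uniform bound $|U|\le M$ on $|z|\le r_2$, and $|U(0)|\ge c_-$. Harnack's inequality for $\log(M/|U|)$ on $|z|<r_1$ then gives a uniform bound $|U|\ge\kappa>0$ on $|z|\le r$.

If $\omega$ shares its first $L$ symbols with a member of $C_t$, where $t\in I$, then $|F_\omega(t)|\le2c_+r^L/(1-r)$. For large $L$, this places $t$ within $O(r^{L/d})$ of one of the $z_j$. Lemma 4.4 applies. To finish, take the union over $i$ and over a sequence $r\uparrow1$, and note that $\eta=(1-q)/(\mu q)$ is locally Lipschitz in $q$. □

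## 5 Examples

The following examples show the limits of the theorems. In each of them, $n=p=X=1$ and $\lambda_1=0$.

**(a) The ridge term is needed.** Let $\delta=\lambda_2=0$, and let $\tau$ be irrational. Then $\beta^{k+1}/\eta=\beta^k/\eta+\tau$ modulo one. No run approaches a cycle, whatever $y$ is.

**(b) The exceptional set can be uncountable.** Let $\delta=0$ and $t=\tau-2\lambda_2y\in(0,1)$. In the variable $v=(\beta-y)/(q\eta)+1-t$, the iteration on $[0,1)$ is

$$v\mapsto qv+1-q+qt\pmod 1.$$

This is a contracted rotation. Its rotation number takes every value in $(0,1)$ as $t$ varies, and it has no cycle when that number is irrational, see [11].

**(c) Smoothing can create chaos.** Let $\tau=1/2$, $\lambda_2=1/12$, $\eta=6$, $\delta=1$ and $\beta^0=0$. We claim that, for all but countably many $y\in(3/2,7/2)$, the sequence (2.2) approaches no cycle.

Put $t=(7-2y)/4\in(0,1)$ and $v=(\beta-y+1/2)/t$. Then $v^0=2-3/t<0$, and the iteration becomes

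$$f(v)=\begin{cases}1+v/2,&v\le0,\\1-5v/2,&0\le v\le1.\end{cases}$$

The sequence enters the invariant interval $[-3/2,1]$. Since $f([-3/2,0])=[1/4,1]$, every slope of $f^2$ on this interval has modulus at least $5/4$. All cycles are therefore repelling, and a sequence can converge to one only by landing on it. There are countably many periodic points, each with finitely many preimages under every power of $f$. Since $y\mapsto v^0$ is injective, the claim follows.

By Theorem 3.1, the same iteration converges to a cycle for almost every $y$ once $\delta$ is small enough, depending on $y$.

## 6 Concluding Remarks

We have determined what SQEN-MM does when the smoothing vanishes and the step size stays fixed. For typical responses it settles on one of finitely many cycles, whose root mean square distance from the quantile regression estimator is $O(\sqrt\eta)$. Below a positive, data-dependent value of $\delta$, the smoothing has no effect on the run. Periodicity itself is a property of all threshold-switched contractions, with no assumption of injectivity, linearity or finite dimension.

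The constants in Theorem 3.2 come from compactness and are not explicit. We have not bounded the typical period in terms of $n$, $p$ and $\eta$, and this seems the natural next problem.
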